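# A SHORT PROOF OF SEMICONCAVITY FOR AN EXIT TIME PROBLEM WITH DEGENERATE COST

Claude

*Autonomous unpublished manuscript*

We study the discounted exit time problem with dynamics $|\dot y|\le 1$ and no terminal cost. The running cost $L(x)$ is assumed nonnegative, Lipschitz, semiconcave with a linear modulus, and zero on the boundary. By sliding a segment along a trajectory until it touches the boundary, we show that the value function is semiconcave up to the boundary with a linear modulus, for every open set and every positive discount factor. This contains a theorem of Cannarsa and Pignotti.

## 1. Introduction.

Let $\Omega\subset\mathbb R^n$ be a nonempty open set with boundary $\Gamma$, and let $\lambda>0$. A point moves according to

$$\dot y(t)=\alpha(t),\qquad |\alpha(t)|\le 1,\qquad y(0)=x\in\overline\Omega, \tag{1.1}$$

and pays at the rate $e^{-\lambda t}L(y(t))$ until it first meets $\Gamma$. Throughout the paper, $L:\overline\Omega\to\mathbb R$ is Lipschitz continuous with constant $C_L$, and

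$$L\ge 0\ \text{ in }\overline\Omega,\qquad L=0\ \text{ on }\Gamma. \tag{1.2}$$

Call a trajectory *admissible at* $x$ if it is a 1-Lipschitz map $y:[0,\infty)\to\overline\Omega$ with $y(0)=x$. By (1.2), resting on $\Gamma$ is free, and no other continuation is cheaper. Hence the value function of the exit time problem is

$$v(x)=\inf\{J(y): y\text{ admissible at }x\},\qquad J(y)=\int_0^\infty e^{-\lambda t}L(y(t))\,dt. \tag{1.3}$$

The question is whether $v$ inherits semiconcavity from $L$.

Semiconcavity theorems for the minimum time problem and for running costs bounded away from zero are given in [7] and [6]. The degenerate case (1.2) was treated by Cannarsa and Pignotti [5, Theorem 4.1]. They assume that $L$ is semiconcave with a linear modulus, that $\Omega$ is bounded, and that the signed distance from $\Gamma$ has a $C_1$-Lipschitz gradient within distance $\rho_0\in(0,1)$ of $\Gamma$. They conclude that $v$ is semiconcave on $\overline\Omega$ with modulus $cr^\theta$ whenever $\theta\in(0,1]$ and

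$$(1+\theta)\Big(C_1+\frac{2\ln 2}{\rho_0}\Big)<\lambda. \tag{1.4}$$

They also note that (1.4) can be dropped for convex $\Omega$. Their proof builds two comparison trajectories from a coupled system of differential inclusions, then changes time along each one to restore the speed bound. It also needs piecewise constant approximation of controls, a Hölder estimate for $v$, and an iteration lemma for moduli.

Later work deals with the related state constraint problem for $\lambda v+|\nabla v|^p=L$, with $p>1$, in bounded smooth domains. Global semiconcavity is obtained in [11] for $p\le 2$ when the extension of $L$ by zero is semiconcave, and in [9] for $p>2$ when $L\ge0$ is semiconcave with compact support. Han [10] treats $p\le2$ and semiconcave $C^1$ costs that are zero on $\Gamma$, positive in $\Omega$, and satisfy $|\nabla L|\le CL^{1/p}$. All these conditions exclude costs that grow linearly away from $\Gamma$, which are allowed in [5] and here.

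In this note we prove the theorem of [5] using only translates of one trajectory. We obtain a linear modulus for every $\lambda>0$, with no assumption on $\Gamma$. The key observation is the following. If a segment of length $\ell$ in $\overline\Omega$ touches $\Gamma$, then $L\le C_L\ell$ on it. So $v$ has slope at most $C_L\ell$ along it, and even the *first* differences of $v$ are $O(\ell^2)$. Any other segment can be moved rigidly along a trajectory of its midpoint for as long as it does not touch $\Gamma$.

The general scheme is classical. Using one control at three initial points is the standard argument for problems without constraints [4], [8]. Stopping at the target, in order to reduce to a boundary estimate, is the strategy of [7] and [6]. See also Albano [2], who shows for a class of Dirichlet problems that semiconcavity near the boundary implies global semiconcavity. What we add is that, under (1.2), the boundary estimate is immediate, and that stopping at the first contact of the whole segment makes the geometry of $\Omega$ irrelevant.

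Section 2 contains the definitions, and Section 3 bounds the slope of $v$ along a segment. Section 4 proves the main theorem. In Section 5 we apply it to the singularities of $v$.

## 2. Preliminaries.

Let $A\subset\mathbb R^n$. As in [5], a function $u:A\to\mathbb R$ is called *semiconcave with modulus* $\omega$ if

$$s\,u(a)+(1-s)\,u(b)-u(sa+(1-s)b)\le s(1-s)\,|a-b|\,\omega(|a-b|) \tag{2.1}$$

for all segments $[a,b]\subset A$ and all $s\in[0,1]$. We only use the moduli $\omega(r)=cr^\theta$ with $0<\theta\le1$. The modulus is *linear* if $\theta=1$.

Suppose that, on every segment $[a,b]\subset A$, the function $u$ is continuous and

$$u(a)+u(b)-2u\Big(\frac{a+b}{2}\Big)\le C|a-b|^2. \tag{2.2}$$

Then (2.1) holds with $\omega(r)=2Cr$. Indeed, by the identity

$$s|a|^2+(1-s)|b|^2-|sa+(1-s)b|^2=s(1-s)|a-b|^2,$$

(2.2) says that $u-2C|\cdot|^2$ is midpoint concave on each segment. Being continuous there, it is concave, and the same identity gives (2.1).

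We turn to the value function. It is nonnegative, and $v\le L/\lambda$ because constant trajectories are admissible. We need the two elementary inequalities of dynamic programming. Let $0\le T<\infty$. If $z:[0,T]\to\overline\Omega$ is 1-Lipschitz, then

$$v(z(0))\le\int_0^Te^{-\lambda t}L(z(t))\,dt+e^{-\lambda T}v(z(T)), \tag{2.3}$$

since $z$ can be continued by any trajectory admissible at $z(T)$. If $y$ is an admissible trajectory, then

$$\int_0^Te^{-\lambda t}L(y(t))\,dt+e^{-\lambda T}v(y(T))\le J(y), \tag{2.4}$$

since $y(T+\cdot)$ is admissible at $y(T)$.

## 3. Lipschitz continuity of the value function.

**Lemma 3.1.** *If $[a,b]\subset\overline\Omega$, then*

$$|v(a)-v(b)|\le|a-b|\,\max_{[a,b]}L .$$

*In particular, $v$ is continuous on every segment contained in $\overline\Omega$.*

*Proof.* Apply (2.3) to the straight motion from $a$ to $b$ with unit speed. Since $L$ and $v$ are nonnegative, the exponentials can be replaced by $1$. This gives $v(a)\le|a-b|\max_{[a,b]}L+v(b)$. Now exchange $a$ and $b$. $\square$

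**Remark 3.2.** There is also a global bound, which the proof of Theorem 4.1 does not use:

$$|v(a)-v(b)|\le \frac{C_L}{\lambda}|a-b|\qquad\text{for all }a,b\in\overline\Omega .$$

Given $y$ admissible at $b$, let $z$ follow $y+a-b$ until it first meets $\Gamma$, if ever, and rest afterwards. Then $z$ is admissible at $a$. Moreover $L(z(t))\le L(y(t))+C_L|a-b|$ for all $t$, by Lipschitz continuity before the stop and by (1.2) after it. Hence $v(a)\le J(y)+C_L|a-b|/\lambda$, and the bound follows.

## 4. Semiconcavity of the value function.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^n$ be open and let $\lambda>0$. Let $L$ be Lipschitz continuous on $\overline\Omega$ with constant $C_L$ and satisfy (1.2). Assume that, for some $C_S\ge0$,*

$$L(a)+L(b)-2L\Big(\frac{a+b}{2}\Big)\le C_S|a-b|^2\qquad\text{whenever }[a,b]\subset\overline\Omega. \tag{4.1}$$

*Set $K=\max\{C_L,\,C_S/\lambda\}$. Then*

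$$v(a)+v(b)-2v\Big(\frac{a+b}{2}\Big)\le K|a-b|^2\qquad\text{whenever }[a,b]\subset\overline\Omega, \tag{4.2}$$

*and $v$ is semiconcave on $\overline\Omega$ with the linear modulus $2Kr$. If $\Omega$ is bounded, with diameter $D$, then $v$ is also semiconcave on $\overline\Omega$ with modulus $2KD^{1-\theta}r^\theta$ for every $\theta\in(0,1]$.*

The last assertion contains [5, Theorem 4.1], without condition (1.4) and without regularity of $\Gamma$. We first treat segments that touch the boundary.

**Lemma 4.2.** *If the segment $[a,b]\subset\overline\Omega$ meets $\Gamma$, then*

$$v(a)+v(b)-2v\Big(\frac{a+b}{2}\Big)\le C_L|a-b|^2 .$$

*Proof.* Let $\ell=|a-b|$ and $x=(a+b)/2$. Since $L$ vanishes at a point of $[a,b]$, we have $L\le C_L\ell$ on $[a,b]$. By Lemma 3.1, each of $v(a)-v(x)$ and $v(b)-v(x)$ is at most $C_L\ell^2/2$. $\square$

*Proof of Theorem 4.1.* Let $[a,b]\subset\overline\Omega$, and write $a=x-h$, $b=x+h$, $\ell=|a-b|$. Take any trajectory $y$ admissible at $x$, and set

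$$S(t)=[\,y(t)-h,\ y(t)+h\,],\qquad T=\inf\{t\ge0: S(t)\cap\Gamma\ne\emptyset\}\in[0,\infty].$$

We have $S(t)\subset\overline\Omega$ for every finite $t\le T$. Indeed, for $|s|\le1$ the continuous arc $y(\cdot)+sh$ starts in $\overline\Omega$. If it lies outside $\overline\Omega$ at time $t$, then it has met $\Gamma$ strictly earlier, so $T<t$. Thus (4.1) applies to $S(t)$ and gives

$$L(y(t)-h)+L(y(t)+h)\le 2L(y(t))+C_S\ell^2\qquad\text{for }0\le t<T. \tag{4.3}$$

If $T=\infty$, then $y-h$ and $y+h$ are admissible at $a$ and $b$. By (4.3),

$$v(a)+v(b)\le J(y-h)+J(y+h)\le 2J(y)+\frac{C_S}{\lambda}\,\ell^2 .$$

If $T<\infty$, then $S(T)$ meets $\Gamma$, because $\Gamma$ is closed and the compact segment $S(t)$ moves continuously. Apply (2.3) to $y-h$ and $y+h$ on $[0,T]$ and add the results. Using (4.3) in the integral, Lemma 4.2 on $S(T)$, and then (2.4), we obtain

$$
\begin{aligned}
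v(a)+v(b)&\le\int_0^Te^{-\lambda t}\big[2L(y(t))+C_S\ell^2\big]\,dt+e^{-\lambda T}\big[2v(y(T))+C_L\ell^2\big]\\
&\le 2J(y)+\Big[(1-e^{-\lambda T})\frac{C_S}{\lambda}+e^{-\lambda T}C_L\Big]\ell^2 .
\end{aligned}
$$

In both cases $v(a)+v(b)\le2J(y)+K\ell^2$. Taking the infimum over $y$ proves (4.2).

By Lemma 3.1, $v$ is continuous on segments, so criterion (2.2) yields the modulus $2Kr$. The last assertion follows because $r\le D^{1-\theta}r^\theta$ for $0\le r\le D$. $\square$

**Remark 4.3.** The fractional moduli are available for unbounded $\Omega$ too. By Remark 3.2, the left side of (2.1) with $u=v$ is at most $2s(1-s)|a-b|\,C_L/\lambda$. Since

$$\min\{Kr,\ C_L/\lambda\}\le K^\theta(C_L/\lambda)^{1-\theta}r^\theta\qquad(0<\theta<1),$$

the hypotheses of Theorem 4.1 give the modulus $2K^\theta(C_L/\lambda)^{1-\theta}r^\theta$ for any open set $\Omega$.

**Remark 4.4.** The constant in (4.2) cannot depend on $C_S/\lambda$ alone. Take $\Omega=(0,\infty)$ and $L(x)=mx$ with $m>0$, so that $C_S=0$ and $K=C_L=m$. The trajectory $\max\{x-t,0\}$ lies below every other trajectory admissible at $x$, so it is optimal. Hence

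$$v(x)=m\int_0^xe^{-\lambda t}(x-t)\,dt,\qquad v''(x)=me^{-\lambda x}.$$

In this example (4.2) fails for any constant smaller than $K/4$, and (2.1) fails for any $\omega(r)=o(r)$ as $r\to0$.

## 5. An application.

In [5, Theorem 5.11], singularities of $v$ are shown to propagate when $\lambda>2C_1+4\ln2/\rho_0$. That restriction serves only to provide a linear modulus, so Theorem 4.1 removes it. We repeat the short deduction from [5].

For $x\in\Omega$, let $\nabla^+v(x)$ be the superdifferential of $v$ at $x$. Let $\nabla^*v(x)$ be the set of limits of $\nabla v(x_k)$ along sequences of differentiability points $x_k\to x$. Let $\Sigma(v)$ be the set of points of $\Omega$ where $v$ is not differentiable. We use three published facts.

(a) The value function satisfies $\lambda v+|\nabla v|=L$ at every point of $\Omega$ where it is differentiable [4].

(b) If $u$ is semiconcave in an open set, then $\nabla^+u(x)$ is the convex hull of the nonempty set $\nabla^*u(x)$. It is a singleton exactly when $u$ is differentiable at $x$ [8].

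(c) If, in addition, the modulus is linear and $\partial\nabla^+u(x)\setminus\nabla^*u(x)\neq\emptyset$, then there are $\sigma>0$ and a Lipschitz arc $\xi:[0,\sigma]\to\Sigma(u)$ with $\xi(0)=x$ and $\xi(s)\ne x$ for $s>0$ [3].

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, let $x\in\Sigma(v)$ and suppose that $\dim\nabla^+v(x)<n$. Then there are $\sigma>0$ and a Lipschitz arc $\xi:[0,\sigma]\to\Sigma(v)$ with $\xi(0)=x$ and $\xi(s)\neq x$ for $s>0$.*

*Proof.* By (a) and the continuity of $v$ and $L$, all elements of $\nabla^*v(x)$ have norm $L(x)-\lambda v(x)$. By Theorem 4.1 and (b), there are at least two of them, and their midpoint $p$ lies in $\nabla^+v(x)$. The norm of $p$ is strictly smaller, so $p\notin\nabla^*v(x)$. Since $\nabla^+v(x)$ has empty interior, $p$ belongs to its boundary, and (c) applies. $\square$

For upper bounds on the size of the singular set of a semiconcave function, which complement this result, see [1] and [8].
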